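# Polylogarithmic Regret for Risk-Sensitive Reinforcement Learning in Almost Every MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for reinforcement learning with CVaR and other quantile-weighted objectives grow as $\sqrt K$ in the number of episodes $K$. We determine when this rate can be beaten on a fixed MDP with arbitrary bounded reward distributions, for every concave or piecewise smooth Lipschitz weighting. If the weighting has no convex kink, a single algorithm has regret $O(\log^5K)$ on almost every MDP and $o(\sqrt K)$ on every MDP. It needs no gap, margin or density assumption. If the weighting has a convex kink, both guarantees are impossible. Except for the expected return, no fixed rate below $\sqrt K$ holds on every MDP.

## 1 Introduction

Risk-sensitive reinforcement learning judges a policy by the distribution of its return. Bastani, Ma, Shen and Xu [1] study the objectives

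$$\Phi(\pi)=\int_0^1F^\dagger_{Z^{(\pi)}}(\tau)\,dG(\tau),\tag{1}$$

where $F^\dagger_{Z^{(\pi)}}$ is the quantile function of the return and $G$ is a Lipschitz weighting. The choice $G(\tau)=\min\{\tau/\alpha,1\}$ gives the conditional value-at-risk (CVaR), and concave $G$ give the risk-averse spectral measures. They obtain regret $\tilde O(\sqrt K)$, which is the optimal rate when the MDP may be chosen after $K$.

An agent, however, faces one fixed MDP. For the expected return, its regret can then be $O(\log K)$, because finitely many policies suffice and their values are separated by a gap. This argument fails for (1). Optimal policies depend on the reward accumulated so far, so real-valued rewards create a continuum of decisions with arbitrarily small gaps.

We classify what is achievable on a fixed MDP. The answer depends on whether $G$ has a *convex kink*, that is, a point where $G'$ jumps upward.

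| Weighting $G$ | Best rate on every MDP | On almost every MDP |
|---|---|---|
| $G(\tau)=\tau$ | $\log K$ (known [6, 7]) | $O(\log K)$ |
| Any other $G$ with no convex kink (CVaR, concave $G$, smooth $G$) | $o(\sqrt K)$, but no fixed rate below $\sqrt K$ | $O(\log^5K)$ |
| Convex kink (trimmed mean, upper-tail mean) | $\sqrt K$ | $\sqrt K$ |

Here "almost every" has the meaning of smoothed analysis. An adversary chooses any MDP, its distributions receive an arbitrarily small random perturbation, and the bound must hold with probability one. The algorithm knows neither the adversary's MDP nor the size of the perturbation.

The main challenge is that reward distributions are infinite-dimensional. A planner can overfit them at every scale, and uniform bounds on the resulting error are of order $n^{-1/2}$ with $n$ samples. We compare the empirical MDP with the Bayesian prediction instead. On average, that prediction cannot be overfitted. We show that it lies within $\tilde O(1/n)$ of the empirical MDP in Wasserstein distance, whichever MDP was perturbed.

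The proof has two further ingredients. Observing rewards only through $O(m)$ well-chosen cells has a second-order cost, about $1/m^2$ (Lemma 5.2), whereas the discretization bound of [1] is first order. Also, on a fixed MDP, exploration costs only $O(\log^2K)$ (Lemma 5.1). For concave $G$, the same method gives an explicit sample complexity of $\tilde O(1/\epsilon)$ (Theorem 4.3).

**Related work.** Worst-case bounds have been sharpened for CVaR [2, 3] and extended to function approximation [4]. Sample complexities of order $1/\epsilon^2$ appear in [5]. Logarithmic regret is known for the expected return [6, 7, 8], for entropic risk [9], and for bandits with risk criteria under which a single arm is optimal [10]. None of these settings needs policies that depend on accumulated reward. Tatlı et al. [11] study bandits in which distortion objectives call for mixtures of arms. We know of no earlier bound below $\sqrt K$ for (1) in MDPs with general reward distributions.

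Our "every MDP" rates are analogues of universal learning rates. In particular, Hanneke and Moran [12] found the rate "exactly $o(n^{-1/2})$" in agnostic classification. We also draw on smoothed analysis [13], Pólya trees [14], local utility functions [15], state augmentation [1, 16], and the fact that posterior means are immune to selection bias [17]. Polylogarithmic regret averaged over a prior goes back to Lai [18] for parametric bandits.

## 2 Problem Formulation

**Markov decision process.** An MDP $M$ has finite state and action sets $\mathcal S,\mathcal A$, a known initial distribution $D$, and horizon $T$. Taking action $a$ in state $s$ produces a reward in $[0,1]$ and, independently, a next state. We call these $2|\mathcal S||\mathcal A|$ unknown distributions *sources* and denote them by $\mu_i$. We write $\mu f=\int f\,d\mu$. The Wasserstein distance $W_1$ uses the discrete metric on $\mathcal S$.

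Policies may use the history and private randomness. Let $y_t=\sum_{\tau<t}r_\tau$ be the accumulated reward and $Z=y_{T+1}$ the return.

**Risk-sensitive objective.** For a CDF $F$ on $[0,T]$ we have $F^\dagger(\tau)=\int_0^T\mathbb 1(\tau>F(x))\,dx$. Hence, as in [1, Lemma 5.1],

$$\Phi(F)=T-\int_0^TG(F(x))\,dx,\qquad|\Phi(F)-\Phi(F')|\le L_G\|F-F'\|_1.\tag{2}$$

Let $\Phi_M(\pi)$ be the objective of $\pi$ in $M$, let $v_M=\sup_\pi\Phi_M(\pi)$, and let $\operatorname{gap}_M(\pi)=v_M-\Phi_M(\pi)$. An algorithm chooses each policy $\pi^{(k)}$ from the earlier episodes, without knowing $K$. Its regret is

$$\operatorname{regret}_K(M)=\mathbb E\sum_{k=1}^K\operatorname{gap}_M(\pi^{(k)}).$$

**Assumption 2.1.** $G$ is nondecreasing and $L_G$-Lipschitz, with $G(0)=0$ and $G(1)=1$. It is either concave, or $C^2$ on each of finitely many closed intervals covering $[0,1]$.

Let $g$ be the right derivative of $G$ (the left derivative at $1$). A convex kink is a point $\tau\in(0,1)$ with $g(\tau-)<g(\tau+)$. If there is none, then $G(\tau)-c_G\tau^2$ is concave for some $c_G\ge0$. For concave $G$ we take $c_G=0$.

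**Assumption 2.2.** As in [1], a planning oracle returns an optimal policy for a given MDP. Its output is a measurable function of its input.

**Perturbed MDPs.** Fix an MDP $M_0$ and $\sigma\in(0,1]$. The *$\sigma$-perturbation* of $M_0$ independently replaces each source $\mu_0$ by a random $\mu$ with mean $\mu_0$.

- A transition source becomes $\mu\sim\operatorname{Dirichlet}(\mu_0/\sigma^2)$, on the same support.
- A reward source becomes a Pólya tree [14]. For a dyadic interval $I$ of length $2^{1-j}$ and positive mass, let $q_I$ be the fraction of $\mu_0(I)$ in its right half. Replace these fractions by independent $p_I\sim\operatorname{Beta}(a_jq_I,a_j(1-q_I))$, where $a_j=j^2/\sigma^2$. Fractions equal to $0$ or $1$ are kept.

Dyadic intervals are closed on the left and open on the right, except at $1$.

The perturbation is small. For a transition source, $\mathbb E\chi^2(\mu\|\mu_0)\le|\mathcal S|\sigma^2$. For a reward source, level $j$ multiplies the second moment of the likelihood ratio by at most $1+1/a_j$. So $\mu\ll\mu_0$ almost surely, and $\mathbb E\chi^2(\mu\|\mu_0)\le e^{2\sigma^2}-1$.

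A property holds for **almost every MDP** if, for every $M_0$ and $\sigma$, it holds with probability one for the $\sigma$-perturbation of $M_0$.

Constants $C$ depend only on $|\mathcal S|,|\mathcal A|,T,G$ and, where relevant, $\sigma$. Constants $C_M,c_M>0$ may also depend on $M$.

## 3 Optimal Risk-Sensitive Policies

In this section we show that optimal policies exist and that, without convex kinks, they maximize an expected utility.

**Menus.** A *menu* $B$ assigns a nonempty set $B_t(s)\subseteq\mathcal A$ to each step and state. A *$B$-policy* uses only these actions, and $v_M(B)$ is the best value of a $B$-policy. The oracle handles menus if we add $t$ to the state and make forbidden actions copies of allowed ones. A source is *reachable* under $B$ if some $B$-policy draws from it with positive probability.

**Lemma 3.1.** *(a) The episode laws of $B$-policies form a convex, weakly compact set. In particular, $v_M(B)$ is attained.*

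*(b) If $W_1(\mu_i,\mu_i')\le d$ for all sources reachable under $B$ in $M$, then $|v_M(B)-v_{M'}(B)|\le2L_GT^2d$.*

*Proof.* (a) These are the laws on a compact space that start from $D$, respect $B$, and satisfy

$$\mathbb E\big[H\cdot\big(f(r_t,s_{t+1})-\mathbb E_M[f\mid s_t,a_t]\big)\big]=0$$

for all $t$, all continuous $f$, and all continuous functions $H$ of the history through $a_t$. The conditions are linear and weakly closed, and $\Phi$ is weakly continuous by (2).

(b) Run a policy for either MDP in the other, feeding it draws from optimal couplings of the sources. Until the two state sequences separate, only sources reachable in $M$ are used. They separate with probability at most $Td$. Before that, the rewards differ by at most $Td$ in expected total. Now apply (2). ∎

**Supporting utilities.** Suppose $G$ has no convex kink. Consider functions $u:\mathbb R\to[-2L_GT,2L_GT]$ that are $L_G$-Lipschitz and constant on each side of $[0,T]$. Such a $u$ *supports* $F$ if

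$$\Phi(F)=\int u\,dF\qquad\text{and}\qquad\Phi(F')\ge\int u\,dF'-c_G\|F'-F\|_2^2\quad\text{for all }F'.\tag{3}$$

Since $G(\tau')\le G(\tau)+g(\tau)(\tau'-\tau)+c_G(\tau'-\tau)^2$, every $F$ is supported by

$$u_F(z)=\Phi(F)+\int_0^Tg(F(x))\big(F(x)-\mathbb 1(z\le x)\big)\,dx.$$

We call $(\pi,u)$ an *optimal pair* if $\pi$ is an optimal $B$-policy and $u$ supports its return CDF.

**Lemma 3.2.** *If $(\pi,u)$ is an optimal pair, then $\pi$ maximizes $\mathbb Eu(Z)$ among $B$-policies.*

*Proof.* Let $F,F'$ be the return CDFs of $\pi$ and another $B$-policy, and mix them with weights $1-\epsilon$ and $\epsilon$. Optimality and (3) give $\epsilon\int u\,d(F'-F)\le c_GT\epsilon^2$. Let $\epsilon\to0$. ∎

**Augmented value functions.** Given $u$ and a model $M'$ with sources $\mu_i'$, define

$$V_{T+1}(s,y)=u(y),\qquad Q_t(s,y,a)=\mathbb E_{M'}[V_{t+1}(s',y+r)\mid s,a],\qquad V_t=\max_{a\in B_t(s)}Q_t.$$

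Let $\Gamma_t=V_t-Q_t$, which is nonnegative on the menu.

An episode makes $2T$ draws $X_1,\dots,X_{2T}$, alternately rewards and states, from sources $i_1,\dots,i_{2T}$. For the reward draw at step $t$, set $f_j(r)=\mathbb E_{M'}[V_{t+1}(s',y_t+r)\mid s_t,a_t]$, averaging over $s'$. For the state draw, set $f_j(s')=V_{t+1}(s',y_{t+1})$. Each $f_j$ is determined before draw $j$ and is $L_GT$-Lipschitz. Telescoping gives

$$u(Z)=V_1(s_1,0)-\sum_t\Gamma_t(s_t,y_t,a_t)+\sum_j\big(f_j(X_j)-\mu'_{i_j}f_j\big).\tag{4}$$

For a policy run in $M$, define the functions $\phi_i=\mathbb E\sum_j\mathbb 1(i_j=i)f_j$, and write $\langle\mu'-\mu,\phi\rangle=\sum_i(\mu_i'-\mu_i)\phi_i$. Taking expectations in (4),

$$\mathbb Eu(Z)=\mathbb EV_1(s_1,0)-\sum_t\mathbb E\Gamma_t-\langle\mu'-\mu,\phi\rangle.\tag{5}$$

## 4 Plug-In Algorithm

Our algorithm removes unnecessary actions, plans in the empirical MDP without a bonus, and transfers the plan to the true MDP.

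**Batch policy.** Suppose $G$ has no convex kink. We are given a menu $B$ and $n=2^\ell\ge2$ draws from each reachable source. The other sources are irrelevant, and we set them to fixed point masses in both $M$ and its estimate.

Let $\hat M$ be the empirical MDP, with sources $\hat\mu_i$. Let $\hat\pi$ be an optimal $B$-policy in $\hat M$, with return CDF $\hat F$. Put $\hat u=u_{\hat F}$, and define $\hat V,\hat\Gamma,\hat f_j$ from $\hat u$ and $\hat M$.

By Lemma 3.2, $\mathbb E\hat V_1(s_1,0)=v_{\hat M}(B)$. Moreover, $\hat\pi$ takes only actions with $\hat\Gamma_t=0$ on the finitely many histories it reaches in $\hat M$. On all other histories, we redefine it to take the first such action.

**Reward cells.** Let $m=\lceil\sqrt{n/\ell^3}\rceil$, and call the dyadic intervals of length $1/n$ *grid intervals*. For each reward source, mark the grid intervals that contain $j/m$ or the empirical $j/m$-quantile, for $j=1,\dots,m$. The *cells* are the marked intervals and the maximal runs of unmarked ones. There are at most $4m$ cells. All have length at most $1/m$, and the unmarked ones have empirical mass at most $1/m$.

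The batch policy $\pi_n$ runs $\hat\pi$ on surrogate rewards. When a reward from source $i$ falls in cell $I$, its surrogate is drawn from $\hat\mu_i(\cdot\mid I)$. If $\hat\mu_i(I)=0$, the surrogate is the left endpoint of $I$.

Some such transfer is needed. A reward-dependent policy can behave very differently in two MDPs whose reward CDFs are uniformly close, for example by testing whether a reward belongs to the sample. For this reason we do not use [1, Lemma 5.3]. If $G$ has a convex kink, we define $\pi_n$ by the alternative transfer in Appendix C.

**Algorithm 1.** For $k=1,2,\dots$:

1. If fewer than $\log^2(k+1)$ earlier episodes were exploratory, make this one exploratory: act uniformly at random and skip steps 2 and 3.
2. Form the empirical MDP $M^{(k)}$ from all draws so far, with point masses for unseen sources. Start from the full menu and scan the triples $(t,s,a)$ in a fixed order. Delete $a$ from $B_t(s)$ if the result is still a menu and its value in $M^{(k)}$ is within $\epsilon_k=\log^{-1/4}(k+1)$ of $v_{M^{(k)}}$.
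3. Let $n$ be the largest power of two such that every source reachable under $B$ in $M^{(k)}$ has at least $n$ draws. Play $\pi_n$, computed from their first $n$ draws. If there is no such $n\ge2$, act uniformly.

**Theoretical guarantees.**

**Theorem 4.1.** *Algorithm 1 has regret $O(\sqrt K)$ on every MDP. If $G$ has no convex kink, its regret is $o(\sqrt K)$ on every MDP and $O(\log^5K)$ on almost every MDP.*

**Theorem 4.2.** *Fix any algorithm.*

*(a) If $G$ has a convex kink, there is a two-armed bandit whose $\sigma$-perturbation satisfies $\limsup_K\operatorname{regret}_K/\sqrt K>0$ with positive probability, for every $\sigma$.*

*(b) If $G$ is not the identity and $0<\psi(K)=o(\sqrt K)$, then $\limsup_K\operatorname{regret}_K(M)/\psi(K)=\infty$ for some fixed $M$ with at most six states, two actions and $T\le2$.*

We prove Theorem 4.2 in Appendix B. Part (a) shows that the condition on $G$ is exact. Part (b) shows that "almost every" cannot be replaced by "every".

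Theorem 4.1 is asymptotic. Its constants depend on the MDP and can be very large, and we claim no worst-case guarantee for Algorithm 1. When sources can be sampled directly, we also have an explicit bound.

**Theorem 4.3.** *Let $G$ be concave and let $M$ be the $\sigma$-perturbation of any MDP. Given $n=2^\ell\ge2$ draws per source, take the full menu and let $\pi$ choose an action with $\hat\Gamma_t(s_t,y_t,a)=0$ at each step. Then, averaging over $M$ and the draws,*

$$\mathbb E\operatorname{gap}_M(\pi)\le\frac{L_GT^2\,(2\ell^3/\sigma^2+7T)}{n}.$$

## 5 Proof of Theorems 4.1 and 4.3

The proof has three steps. We first reduce regret to the error of the batch policy. We then write this error as a linear term plus second-order terms. Finally, we bound these terms on a fixed MDP and under the perturbation. Omitted proofs are in Appendix A.

Let $\operatorname{err}_n=v_M(B)-\Phi_M(\pi_n)$, and let $e_n(M,B)$ be its expectation over the sample. The batch policy is *consistent* if, for all $M$, $B$ and $\epsilon>0$, the probability that $\operatorname{err}_n>\epsilon$ decays exponentially in $n$.

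**Lemma 5.1.** *If the batch policy is consistent, then for each $M$ there is a menu $B^*$ such that, for $K\ge2$,*

$$\operatorname{regret}_K(M)\le C_M\Big(\log^2K+\sum_{2\le2^\ell\le TK}2^\ell e_{2^\ell}(M,B^*)\Big).$$

From now on, fix $B$ and assume that $G$ has no convex kink. Given the sample, let $F_n$ and $\tilde F$ be the CDFs of the true and surrogate returns of $\pi_n$ in $M$. The next lemma says that the cells have a second-order cost.

**Lemma 5.2.** *For every $M$,*

$$\mathbb E\Big[\sum_t\hat\Gamma_t(s_t,y_t,a_t)+\|F_n-\tilde F\|_2^2\Big]\le C\ell^3/n.$$

*Proof.* Condition on the sample. Let $h_t$ be the largest length of the cells containing $r_1,\dots,r_{t-1}$, with $h_1=0$. The surrogate total $\tilde y_t$ satisfies $|y_t-\tilde y_t|\le Th_t$. We control both terms by

$$\gamma=\max_{t\le T+1}\sup_x\mathbb E\big[h_t\,\mathbb 1(|y_t-x|\le2Th_t)\big].$$

**Bounding $\gamma$.** Writing $I_\tau$ for the cell of $r_\tau$, the integrand is at most $\sum_{\tau<t}|I_\tau|\,\mathbb 1(|y_t-x|\le2T|I_\tau|)$. Bound all action and transition probabilities by one. The expectation is then at most a sum over state-action sequences, in each of which the rewards are independent.

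Fix a sequence and all rewards except $r_\tau$. A cell $I$ contributes only if it is within $2T|I|$ of a certain fixed point. These cells are disjoint and lie in an interval of length $(4T+2)/m$. Marked cells contribute at most $1/n$ in total. Thus $\gamma\le C(1/n+w/m)$, where $w$ is the largest true mass of an unmarked cell.

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\mathbb Ew\le1/m+C/\sqrt n$. Hence $\mathbb E\gamma\le C\ell^3/n$.

**First term.** The derivative of $\hat u$ is $g\circ\hat F$ on $(0,T)$ and zero elsewhere, so it has variation at most $C$. Therefore $\hat u$ is a difference of two convex $C$-Lipschitz functions. This property survives averaging over shifts. It also survives finite maxima, with a larger $C$, because

$$\max_a(p_a-q_a)=\max_a\Big(p_a+\sum_{b\ne a}q_b\Big)-\sum_bq_b.$$

So the second derivative of each $\Gamma=\hat\Gamma_t(s,\cdot,a)$ is a signed measure of total variation at most $C$.

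For the action taken, $\Gamma\ge0$ and $\Gamma(\tilde y_t)=0$, so $\Gamma'(\tilde y_t-)\le0\le\Gamma'(\tilde y_t+)$. It follows that

$$\Gamma(y_t)\le Th_t\,|\Gamma''|\big([y_t-Th_t,\,y_t+Th_t]\big).$$

Summing over $t,s,a$ and applying Fubini's theorem bounds the first term by $C\gamma$.

**Second term.** Let $J$ be the interval between the true and surrogate returns, so that $|F_n(x)-\tilde F(x)|\le\mathbb P(x\in J)$. With primes denoting an independent episode, $\|F_n-\tilde F\|_2^2\le\mathbb E|J\cap J'|$. If $h_{T+1}\ge h'_{T+1}$, then

$$|J\cap J'|\le Th_{T+1}\,\mathbb 1(|Z-Z'|\le2Th_{T+1}).$$

By symmetry, $\mathbb E|J\cap J'|\le2T\gamma$. ∎

Let $\hat\phi$ be the vector of functions in (5) for $\pi_n$, the utility $\hat u$ and the model $\hat M$. For an optimal pair $(\pi,u)$ of $M$, let $\phi^{\pi,u}$ be the corresponding vector with model $M$.

**Lemma 5.3.** *For each optimal pair of $M$, there is a random $R\ge0$ with $\mathbb ER\le C/n$ such that*

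$$v_{\hat M}(B)\ge v_M(B)+\langle\hat\mu-\mu,\phi^{\pi,u}\rangle-R.$$

**Lemma 5.4.** *For each optimal pair of $M$, there is a random $R\ge0$ with $\mathbb ER\le C\ell^3/n$ such that*

$$\operatorname{err}_n\le\langle\hat\mu-\mu,\hat\phi-\phi^{\pi,u}\rangle+2c_G\|\tilde F-\hat F\|_2^2+R.$$

*Proof.* By (3) and (5),

$$\Phi_M(\pi_n)\ge v_{\hat M}(B)-\sum_t\mathbb E\hat\Gamma_t-\langle\hat\mu-\mu,\hat\phi\rangle-c_G\|F_n-\hat F\|_2^2,$$

where the expectation is conditional on the sample. Split the last norm at $\tilde F$ and apply Lemmas 5.2 and 5.3. ∎

On a fixed MDP, $\hat\phi$ approaches the set of vectors $\phi^{\pi,u}$. This yields the following.

**Lemma 5.5.** *The batch policy is consistent, and $e_n(M,B)=o(n^{-1/2})$ for every $M$.*

We now turn to perturbed MDPs. Put $\rho=\ell^3/(\sigma^2n)$. The *predictive law* $\bar\mu$ of a source is the conditional law of its next draw given its earlier draws.

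**Lemma 5.6.** *Suppose a source has been drawn $N\ge n$ times.*

*(a) The predictive law and the empirical law of these $N$ draws differ by at most $\rho$ on every set of states, or on every interval $[0,x)$ with $x\in\{1/n,\dots,(n-1)/n\}$.*

*(b) One more draw changes the predictive law of the state, or of the grid interval, by at most $5\rho$ in total variation.*

*Proof.* For transitions, $\bar\mu$ mixes the empirical law with $\mu_0$, which has weight $\sigma^{-2}/(N+\sigma^{-2})$. Both claims follow.

For rewards, let $N_I$ count the draws in $I$, and let $I^+$ be the right half of $I$. By conjugacy, $\bar\mu$ descends the dyadic tree, moving right from an interval $I$ of length $2^{1-j}$ with probability

$$\frac{a_jq_I+N_{I^+}}{a_j+N_I}.$$

(a) Couple this descent with the empirical one. They first separate at $I$ with probability at most

$$\frac{N_I}{N}\cdot\frac{a_j}{a_j+N_I}\le\frac{a_j}n.$$

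They can end on opposite sides of $x$ only if $I$ has $x$ in its interior. There is at most one such $I$ for each $j\le\ell$, and none for $j>\ell$. Finally, $\sum_{j\le\ell}a_j/n\le\rho$.

(b) The new draw changes only the splits at the intervals $I_j$ containing it, each by at most $1/(a_j+N_{I_j})$. By (a), $\bar\mu(I_j)\le N_{I_j}/N+2\rho$. The same coupling bounds the change by

$$\sum_{j\le\ell}\frac{\bar\mu(I_j)}{a_j+N_{I_j}}\le\sum_{j\le\ell}\Big(\frac1n+\frac{2\rho}{a_j}\Big)\le5\rho.\qquad∎$$

**Lemma 5.7.** *If $M$ is a $\sigma$-perturbation, then $\mathbb Ee_n(M,B)\le C\ell^3/n$.*

*Proof.* The reachable sources are almost surely those of $M_0$. For fixed $M$, the term $\langle\hat\mu-\mu,\phi^{\pi,u}\rangle$ in Lemma 5.4 has mean zero. It remains to bound two terms on average over $M$.

After drawing $M$ and the sample, run two independent episodes of $\pi_n$. The sources are independent under the perturbation. So, given everything observed earlier, each draw follows the current predictive law of its source.

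**Linear term.** Let $\bar\mu_j$ be this law for draw $j$ of the first episode. Rounding to the grid and using Lemma 5.6(a) gives $W_1(\hat\mu_{i_j},\bar\mu_j)\le\rho+(T+2)/n$. Here $T/n$ accounts for the draws added during the episode. The function $\hat f_j$ is determined by earlier observations, so

$$\mathbb E\langle\hat\mu-\mu,\hat\phi\rangle=\mathbb E\sum_j\big(\hat\mu_{i_j}\hat f_j-\hat f_j(X_j)\big)=\mathbb E\sum_j(\hat\mu_{i_j}-\bar\mu_j)\hat f_j\le2L_GT^2\Big(\rho+\frac{T+2}n\Big).\tag{6}$$

**Quadratic term.** Condition on the sample but not on $M$, and fix $x$. A surrogate episode depends on the draws only through states and cells. By Lemma 5.6(a), the predictive law of each state or cell is within $Cm\rho$ in total variation of its law in $\hat M$. Hence $|\mathbb E\tilde F(x)-\hat F(x)|\le Cm\rho$.

Let $Y_1,Y_2$ indicate that the two surrogate returns are at most $x$. Then $\operatorname{Var}\tilde F(x)=\operatorname{Cov}(Y_1,Y_2)$. By Lemma 5.6(b), the predictive laws of states and cells stay within $C\rho$ of their values before the first episode. So the conditional mean of $Y_2$, given the first episode, is within $C\rho$ of a constant. The covariance is therefore at most $C\rho$, and

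$$\mathbb E(\tilde F(x)-\hat F(x))^2\le C(m^2\rho^2+\rho)\le C\ell^3/n.$$

Integrating over $x\in[0,T]$ finishes the proof. ∎

*Proof of Theorem 4.1.* Without a convex kink, Lemmas 5.1 and 5.5 give regret $o(\sqrt K)$.

By Lemma 5.7, the series $\sum_\ell2^\ell e_{2^\ell}(M,B)/\ell^5$ has finite mean under any perturbation. Almost surely it is finite for each of the finitely many menus. The sum in Lemma 5.1 is then $O(\log^5K)$.

With a convex kink, Lemmas 5.1 and C.1 give regret $O(\sqrt K)$. ∎

*Proof of Theorem 4.3.* Since $c_G=0$, (3) and (5) give $\Phi_M(\pi)\ge v_{\hat M}-\langle\hat\mu-\mu,\hat\phi\rangle$, with $\hat\phi$ now defined from $\pi$. The bound (6) holds for this policy by the same proof.

For an optimal pair $(\pi^*,u)$ of $M$, (3) gives $v_{\hat M}\ge\mathbb E_{\hat M,\pi^*}u(Z)$. An episode in $\hat M$ chooses $T$ reward indices and $T$ transition indices uniformly from $\{1,\dots,n\}$. With probability at least $1-T^2/n$, neither list has a repetition. In that case the episode, averaged over the sample, has its law in $M$. The oscillation of $u$ is at most $L_GT$, so $\mathbb E[v_{\hat M}\mid M]\ge v_M-L_GT^3/n$. Adding this error to (6) gives the claim. ∎

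## 6 Conclusion

For CVaR and every other weighting in our class without a convex kink, polylogarithmic regret is attainable after an arbitrarily small perturbation of any MDP. Convex kinks are exactly the obstruction. Natural next questions are whether the online bound holds with polynomial constants, and whether one algorithm can attain it together with the minimax rate.

## A Proofs of Lemmas for Section 5

### A.1 Proof of Lemma 5.1

Let $B^*$ be the menu produced by step 2 with true values and zero tolerance. Let $\Delta$ be the smallest positive value of $v_M-v_M(B)$ over menus, or $1$ if there is none. Then $v_M(B^*)=v_M$. Since shrinking a menu cannot raise its value, any further deletion from $B^*$ loses at least $\Delta$.

**Good policies explore.** Let $\pi$ be a $B^*$-policy with gap at most $\Delta/2$. Suppose $a\in B_t^*(s)$ and $|B_t^*(s)|\ge2$. Replacing $a$ at $(t,s)$ by another allowed action lowers the value of $\pi$ by at least $\Delta/2$. By (2),

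$$\mathbb P(s_t=s,\,a_t=a)\ge\Delta/(2L_GT).$$

If $|B_t^*(s)|=1$, the action is forced. If such an $(t,s)$ is reachable, then either $t=1$ and $D(s)>0$, or it follows a reachable triple with a fixed positive probability. By induction on $t$, the policy $\pi$ draws from every source reachable under $B^*$ with probability at least $c_M$.

**The algorithm finds $B^*$.** Generate an infinite i.i.d. sequence for each source in advance. This defines the policies $\pi_n$ for $B^*$ and all $n$. For large $k$, the following hold with probability $1-O(k^{-3})$.

1. Every source reachable under the full menu has at least $c_M\log^2k$ draws. This follows from Hoeffding's inequality for the exploratory episodes.
2. For these sources and all $N\ge c_M\log^2k$, the empirical law of the first $N$ draws is within $\epsilon_k/(4L_GT^2)$ of the truth in $W_1$. The DKW and Hoeffding inequalities give failure probability $\exp(-\Omega(\log^{3/2}k))$.
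3. Every $\pi_n$ with $n\ge\frac12c_M\log^2k$ has gap at most $\Delta/2$. This follows from consistency.

On this event, Lemma 3.1(b) shows that every menu value is estimated within $\epsilon_k/2$. Once $2\epsilon_k<\Delta$, step 2 returns $B^*$. For large $k$, the reachable transition sources also have the correct empirical supports. So a nonexploratory episode plays one of these $\pi_n$, and its gap is at most $\Delta/2$.

**Summing.** With probability $1-O(k^{-2})$, this holds in all nonexploratory episodes between $k/2$ and $k$. Azuma's inequality for the visit counts then shows that episode $k$ uses some $n\in[c_Mk,Tk]$, again with probability $1-O(k^{-2})$. Gaps are nonnegative, so its expected gap is at most

$$O(k^{-2})+\sum_{c_Mk\le2^\ell\le Tk}e_{2^\ell}(M,B^*).$$

Each $\ell$ occurs for at most $2^\ell/c_M$ values of $k$. The exploratory episodes cost $O(T\log^2K)$. ∎

### A.2 Proof of Lemma 5.3

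Give each source $T$ independent slots $X_{i,t}$, and let step $t$ read slot $t$ of the sources it uses. For a bounded function $H$ of the episode, $\mathbb E_{\hat M,\pi}H$ averages a bounded kernel over all ways of filling the slots with sample points.

Fillings that repeat an index within a source form a fraction $O(1/n)$. The rest form a multisample U-statistic. In its Hoeffding decomposition [19], the terms of order at least two have total variance $O(n^{-2})$. Hence

$$\mathbb E_{\hat M,\pi}H=\mathbb E_{M,\pi}H+\sum_{i,t}(\hat\mu_i-\mu_i)\,\mathbb E_{M,\pi}[H\mid X_{i,t}=\cdot\,]+R_H,\qquad\|R_H\|_{L^2}\le\frac{C\|H\|_\infty}n.$$

Taking $H=\mathbb 1(Z\le x)$ shows that the return CDFs of $\pi$ in $\hat M$ and $M$ have expected squared $L^2$ distance at most $C/n$.

Now take $H=u(Z)$ and use (4) with model $M$. By Lemma 3.2, all $\Gamma_t$ vanish almost surely. Given $X_{i,t}$, each increment in (4) has mean zero unless it reads that slot. So $\sum_t\mathbb E[u(Z)\mid X_{i,t}=\cdot\,]$ equals $\phi_i^{\pi,u}$ up to a constant, $\mu_i$-almost everywhere. The claim follows from $v_{\hat M}(B)\ge\Phi_{\hat M}(\pi)$ and (3). ∎

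### A.3 Proof of Lemma 5.5

**Consistency.** Let $d$ be the supremum of $|(\hat\mu_i-\mu_i)(E)|$ over all sources, where $E$ is a set of states or a union of at most $4m$ intervals. These classes have VC dimension at most $Cm$. For each source the supremum has mean at most $C\sqrt{m/n}$, and it exceeds its mean by $\epsilon$ with probability at most $e^{-2n\epsilon^2}$ [20, Chapters 2–4]. In particular, $\mathbb Ed^2\le Cm/n=o(n^{-1/2})$.

Each surrogate source is within $d$ of $\hat\mu_i$ in total variation, so $\|\tilde F-\hat F\|_\infty\le2Td$. Also $W_1(\hat\mu_i,\mu_i)\le d$ and $\|F_n-\tilde F\|_1\le T/m$. Thus $\operatorname{err}_n\le C(d+1/m)$, which proves consistency. The quadratic term in Lemma 5.4 has mean $o(n^{-1/2})$.

**Convergence of $\hat\phi$.** Let $\mathcal K$ be the set of vectors $\phi^{\pi,u}$ over optimal pairs. We claim that the supremum-norm distance from $\hat\phi$ to $\mathcal K$ tends to zero almost surely.

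Almost surely $d\to0$. By the Arzelà–Ascoli theorem and Lemma 3.1(a), every subsequence has a further subsequence along which $\hat u\to u$ uniformly and the episode laws of $\pi_n$ converge to that of some $B$-policy $\pi$. This policy is optimal, and $\hat F$ converges in $L^1$ to its return CDF. Passing to the limit in (3) shows that $(\pi,u)$ is an optimal pair.

Backward induction gives $\hat V_t\to V_t$ uniformly. Weak convergence then gives $\hat\phi\to\phi^{\pi,u}$ pointwise. These functions are uniformly Lipschitz, so the convergence is uniform. This proves the claim.

**Linear term.** Fix $\epsilon\in(0,1)$. The set $\mathcal K$ is bounded and uniformly Lipschitz, so it has a finite $\epsilon$-net. Apply Lemma 5.4 with the net point $\phi$ nearest to $\hat\phi$. The remainders of all net points have total mean $o(n^{-1/2})$.

Split $[0,1]$ into $\lceil1/\epsilon\rceil$ equal intervals $I$. Any $C$-Lipschitz $f$ with $\|f\|_\infty\le2\epsilon$ satisfies

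$$|(\hat\mu_i-\mu_i)f|\le\sum_I\Big(2\epsilon\,|(\hat\mu_i-\mu_i)(I)|+C\int_I\big|(\hat\mu_i-\mu_i)(I\cap(x,1])\big|\,dx\Big).$$

The right side does not depend on $f$. Its mean is at most $C\epsilon\sum_I\sqrt{\mu_i(I)/n}\le C\sqrt{\epsilon/n}$. For transition sources, the corresponding bound is $C\epsilon/\sqrt n$.

The event $\|\hat\phi-\phi\|_\infty>2\epsilon$ has probability tending to zero. On it, bound the linear term by $C\sum_iW_1(\hat\mu_i,\mu_i)$, whose second moment is $O(1/n)$, and apply the Cauchy–Schwarz inequality. We obtain $\limsup\sqrt n\,e_n\le C\sqrt\epsilon$. Let $\epsilon\to0$. ∎

## B Proof of Theorem 4.2

We use two standard arguments.

**Lemma B.1.** *Suppose the corresponding sources of $M$ and $M'$ have KL divergence at most $1/(4TK)$, and $\operatorname{gap}_M(\pi)+\operatorname{gap}_{M'}(\pi)\ge\delta$ for all $\pi$. Then $\operatorname{regret}_K(M)+\operatorname{regret}_K(M')\ge K\delta/2$.*

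*Proof.* By the chain rule and Pinsker's inequality, the two laws of the interaction have a common part of mass at least $1/2$. Integrate the sum of the gaps over this part. ∎

**Lemma B.2.** *Let a complete metric space index MDPs whose sources vary continuously in total variation. If the regret is $O(\psi(K))$ at every point, then it is $O(\psi(K))$ uniformly on some nonempty open set.*

*Proof.* For each $K$, the regret is continuous by (2) and coupling. So the sets $\{M:\operatorname{regret}_K(M)\le N\psi(K)\text{ for all }K\}$, for $N\in\mathbb N$, are closed and cover the space. Apply Baire's theorem. ∎

If $G$ is not the identity, Assumption 2.1 leaves three cases: $G$ has a convex kink, $G$ is concave, or $G''>0$ on an interval. Below, both actions have the same effect in any state where no choice is described.

### B.1 A convex kink

This case proves (a), which also implies (b) for such $G$. Let $g_-<g_+$ be the one-sided derivatives at the kink $\tau_0$. Choose $\tau_1>\tau_0$ inside the next smooth piece with $g(\tau_1)>0$. Put $b=(g_-+g_+)/(2g(\tau_1))$.

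Take $T=1$ and two arms $\pm$ with rewards in $\{0,\frac12,1\}$. Let $(x_\pm,x_\pm')$ be their CDF values at $0$ and $\frac12$. Restrict these to a small open neighborhood $U$ of $(\tau_0\pm\eta,\tau_1\mp b\eta)$, for a small $\eta>0$.

Choosing arm $+$ with probability $q$ gives mixed CDF values $x,x'$ and objective $1-\frac12G(x)-\frac12G(x')$. At the center of $U$, its derivative in $q$ is

$$-\eta\big(g(x)-b\,g(x')\big).$$

For small $\eta$ and $U$, the derivative is therefore at least some $\kappa>0$ when $x<\tau_0$, and at most $-\kappa$ when $x>\tau_0$. So throughout $U$,

$$\operatorname{gap}(q)\ge\kappa|q-q^*|,\qquad q^*=\frac{\tau_0-x_-}{x_+-x_-}.$$

Suppose the regret is $o(\sqrt K)$ on a subset of $U$ of positive Lebesgue measure. By Egorov's theorem, this holds uniformly on a set $E$ of positive measure. By continuity of translation in $L^1$, for every small $\epsilon$ the set $E$ contains two points that differ by $\epsilon$ in $x_+$ alone. Their values of $q^*$ differ by $\Omega(\epsilon)$, and their KL divergence is $O(\epsilon^2)$. Lemma B.1, with $\epsilon$ a small multiple of $K^{-1/2}$, gives a contradiction.

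Thus $\limsup\operatorname{regret}_K/\sqrt K>0$ almost everywhere on $U$. The perturbation of any point of $U$ has a positive density on $U$, which proves (a). ∎

### B.2 Concave weightings

Here $g(0)>1>g(1)\ge0$. Fix $\theta_0$ with $\frac12<\theta_0<g(0)/(g(0)+g(1))$, and a small $p>0$.

**The MDPs.** Let $T=2$. With probability $1-p$, the agent receives a reward with law $\beta$ and moves to a zero-reward state. Otherwise it receives $y\sim\lambda$ and then chooses between two actions. The safe action pays $\frac14$. The risky action pays $\frac12$ with probability $\theta$ and $0$ otherwise.

We require $\beta(\{\frac12\})\ge1-p$, $\lambda([0,\frac14])=1$ and $|\theta-\theta_0|\le p$. This family is complete in total variation.

For a policy with return CDF $F$, put $w=g\circ F$. Under the utility $u_F$, the advantage of the risky action at $y$ is

$$A_w(y)=\theta\int_{y+1/4}^{y+1/2}w-(1-\theta)\int_y^{y+1/4}w.$$

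Every policy has $F\le2p$ below $\frac12$ and $F\ge1-2p$ from $\frac12$ on. As $p\to0$, uniformly over the family,

$$4A_w(0)\to(2\theta_0-1)g(0)>0,\qquad4A_w(\tfrac14)\to\theta_0g(1)-(1-\theta_0)g(0)<0.$$

Fix $p$ so that these signs always hold and $g(2p)>0$.

Suppose (b) fails, and let $O$ be the open set from Lemma B.2. Call $M\in O$ *regular* if $|\theta-\theta_0|<p$ and $\beta$ dominates a positive multiple of Lebesgue measure on $[0,1]$. Regular points are dense in $O$.

**Optimal policies have equal slopes.** From a regular $M$, define $M_\epsilon$ in one of two ways. Either add $\epsilon$ to $\theta$, or add $\epsilon H'(x)\,dx$ to $\beta$, where $H$ is smooth, compactly supported in $(0,1)$, and bounded by $1$. In both cases the sources of $M_\epsilon$ and $M_{-\epsilon}$ have KL divergence $O(\epsilon^2)$. The return CDF of a policy $\pi$ becomes $F_\pi+\epsilon H_\pi$, with $|H_\pi|\le1$.

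Define the *slope* of $\pi$ as $-\int g(F_\pi)H_\pi$. If two optimal policies have slopes differing by $\kappa>0$, concavity of $G$ gives

$$v_{M_\epsilon}+v_{M_{-\epsilon}}\ge2v_M+\kappa\epsilon.$$

On the other hand, every policy satisfies

$$\Phi_{M_\epsilon}(\pi)+\Phi_{M_{-\epsilon}}(\pi)-2\Phi_M(\pi)\le\epsilon\int_0^1|G''|\big([F_\pi(x)-\epsilon,F_\pi(x)+\epsilon]\big)\,dx=O(\epsilon^2).$$

The last bound is uniform in $\pi$. Indeed, the measure $|G''|$ has mass at most $L_G$, and regularity bounds the growth rate of $F_\pi$ from below.

The two gaps therefore sum to at least $\kappa\epsilon/2$ for small $\epsilon$. By Lemma B.1, this contradicts the uniform bound on $O$. So all optimal policies have the same slopes. Varying $H$ shows that they share one function $w^M$, up to null sets.

**Creating a tie.** Fix a regular $M$. Let $M_y$ replace $\lambda$ by $(1-\zeta)\lambda+\zeta\delta_y$. Choose $\zeta>0$ so small that $M_y\in O$ for all $y\in[0,\frac14]$.

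The map $y\mapsto w^{M_y}$ is continuous in $L^1[0,1]$. To see this, let $y_k\to y$ and choose optimal policies for $M_{y_k}$. Along any subsequence, their joint laws of first reward and second action have a further weakly convergent subsequence. The limit defines a policy for $M_y$, which is optimal by Lemma 3.1(b). Its CDF is strictly increasing on $[0,1]$, and $g$ has countably many discontinuities. So the functions $w^{M_{y_k}}$ converge almost everywhere along this subsequence, and hence in $L^1$.

By the intermediate value theorem, $A_{w^{M_y}}(y)=0$ for some $y$. Modify an optimal policy of $M_y$ to take either fixed action at this atom. Both modifications preserve the expected supporting utility, so both are optimal by (3) with $c_G=0$. Their slopes in $\theta$ differ by at least $p\zeta\int_y^{y+1/2}w^{M_y}>0$. This is a contradiction. ∎

### B.3 An interval of strict convexity

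Suppose $G$ is $C^2$, with $G''>0$ and $g>0$, on $J=[\tau_0-2\zeta,\tau_0+2\zeta]\subset(0,1)$. We build MDPs that all have the same optimal return distribution.

**The target.** For small $b>0$ and $x\in[0,1)$, put

$$w(x)=g(\tau_0)\exp\big(bx+b(x-\tfrac12)^+\big),\qquad F^*(x)=(g|_J)^{-1}(w(x))\in[\tau_0,\tau_0+\zeta].$$

Set $F^*(1)=1$. This CDF has atoms at $0$ and $1$, and density at least some $c_0>0$ between them. Let $u(z)=\int_0^zw$. Define

$$\theta=\frac1{1+e^{b/8}},\qquad\nu=(1-\theta)\delta_0-\delta_{1/8}+\theta\delta_{1/4},$$

$$h(y)=\int u(y+r)\,\nu(dr)=\theta\int_y^{y+1/8}\big(w(x+\tfrac18)-e^{b/8}w(x)\big)\,dx.$$

Then $h=0$ on $[0,\frac14]$, and $0<h\le L_G$ on $(\frac14,\frac12]$.

For $j\ge1$, let $Y_j=[4^{-j}/2,\,4^{-j}]$ and $x_j=\frac14-4^{-j-1}$. The set $Y_j+x_k$ lies in $[0,\frac14]$ if $k<j$, and in $(\frac14,\frac12]$ if $k\ge j$. Let $h_j>0$ be the minimum of $h$ on $Y_j+x_j$. We will choose positive numbers $\eta_j$ satisfying

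$$\eta_1\le2^{-6},\qquad\eta_{j+1}\le\eta_jh_j/(4L_G).\tag{7}$$

**The MDPs.** Let $T=2$ and $p=\min\{c_0/20,\zeta/2\}$. For $\omega\in\{\pm1\}^{\mathbb N}$, the initial state of $M_\omega$ selects one of three branches.

1. With probability $p$, the first reward is uniform on $\bigcup_jY_j$, where it has density $6$. The actions $\pm$ then have reward laws $\sum_k\delta_{x_k}*(2^{-k-1}|\nu|\pm\omega_k\eta_k\nu)$.
2. With probability $p$, the first reward is uniform on $[0,\frac14]$. The safe and risky actions then have laws $\delta_{1/8}$ and $\delta_{1/8}+\nu$.
3. Otherwise, the agent receives a reward with law $\beta_\omega$, defined below, and then zero.

Put

$$q(x)=6\sum_{j,k}\omega_j\omega_k\eta_k\,\mathbb 1(x\in Y_j+x_k),$$

so that $|q|<1$. Define a policy $\pi_\omega$ as follows. In branch 1, it takes action $\omega_j$ on $Y_j$. In branch 2, it takes the risky action at $y$ with probability $\frac12-q(y)/4$.

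Let $\Lambda_\omega$ be the sum of its conditional return laws in these two branches. This measure has density at most $10$ and lies in $[0,\frac34]$. It equals a fixed measure plus $(q\,\mathbb 1_{(1/4,1/2]})*\nu$. Set

$$\beta_\omega=\frac{dF^*-p\Lambda_\omega}{1-2p}.$$

This is a probability measure with density at least $c_0/2$ on $(0,1)$. By construction, $\pi_\omega$ has return CDF $F^*$.

Only the terms of $q$ with $k\ge j$ enter $\Lambda_\omega$. So changing signs of index at least $i$ changes its density by $O(\eta_i)$ uniformly. It follows that $\omega\mapsto M_\omega$ is continuous in total variation. It also follows that flipping $\omega_j$ changes each source by at most $C2^j\eta_j^2$ in KL divergence.

**The gaps.** The return CDF $F$ of any policy is within $2p$ of $F^*$, so it takes values in $J$ on $[0,1)$. Convexity of $G$ on $J$ gives

$$\Phi(F^*)-\Phi(F)\ge\int_0^1w\,(F-F^*)=\int u\,d(F^*-F).$$

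In branch 2, both actions have the same expected utility. In branch 1, the advantage of action $+$ at $y\in Y_j$ is $2\sum_{k\ge j}\omega_k\eta_kh(y+x_k)$. By (7), it has sign $\omega_j$ and magnitude at least $\eta_jh_j$.

Hence $\pi_\omega$ is optimal. Moreover, if $\omega'$ differs from $\omega$ only at $j$, every policy satisfies

$$\operatorname{gap}_{M_\omega}(\pi)+\operatorname{gap}_{M_{\omega'}}(\pi)\ge3p\,4^{-j}h_j\eta_j.$$

Choose $\eta_j=c\,2^{-j/2}K_j^{-1/2}$, with $c$ small enough for Lemma B.1. The two regrets at $K_j$ then sum to at least $\kappa_j\sqrt{K_j}$, where $\kappa_j>0$ does not depend on $K_j$. Successively choose $K_j$ so large that (7) holds and $\kappa_j\sqrt{K_j}\ge j\psi(K_j)$.

Every nonempty open subset of $\{\pm1\}^{\mathbb N}$ contains such pairs for all large $j$. So the regret is not uniformly $O(\psi)$ on any of them, and Lemma B.2 proves (b). ∎

## C A Batch Policy for General Weightings

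Let $N=n/2$. Build $\hat M$ and an optimal $B$-policy $\hat\pi$ from the first $N$ draws of each source. Keep the other $N$ draws as a reference sample.

The policy $\pi_n$ ranks each new reward among the reference draws of its source. Ties are broken by an independent uniform label attached to each draw. If the rank is $j\in\{0,\dots,N\}$, the policy draws $\tilde U$ uniformly from $[\frac j{N+1},\frac{j+1}{N+1}]$. It then feeds the $\tilde U$-quantile of $\hat\mu_i$ to $\hat\pi$.

**Lemma C.1.** *For any Lipschitz $G$, this batch policy is consistent and satisfies $e_n(M,B)\le C/\sqrt n$.*

*Proof.* Using the labels, write each reward as the $U$-quantile of its source, where $U$ is uniform and the order of the $U$'s gives the ranks. Let $d$ be the largest of the errors $W_1(\hat\mu_i,\mu_i)$ and the Kolmogorov errors of the reference $U$'s. By the DKW and Hoeffding inequalities, $\mathbb Ed\le C/\sqrt n$, and $\mathbb P(d>\epsilon)$ decays exponentially.

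We have $|\tilde U-U|\le d+1/N$. Quantile functions are monotone with range in $[0,1]$, so a reward and its surrogate differ by at most $3d+2/N$ in expectation.

Let $\tilde F$ be the surrogate return CDF. Let $F'$ be the return CDF of $\hat\pi$ with empirical rewards and true transitions. Then (2) and Lemma 3.1(b) give

$$\operatorname{err}_n\le C\big(d+1/n+\|\tilde F-F'\|_1\big).$$

Now condition on $\hat M$ and average over the reference sample. By exchangeability, the successive ranks from a source follow a Pólya urn with $N+1$ colors. After $q$ draws, the next rank is within $q/N$ of uniform in total variation.

Applying this to one and to two episodes shows that $\mathbb E\tilde F(x)$ and $\mathbb E\tilde F(x)^2$ are within $C/n$ of $F'(x)$ and $F'(x)^2$. So $\mathbb E(\tilde F(x)-F'(x))^2\le C/n$, which gives the bound on $e_n$.

For consistency, let $n\ge1/\epsilon$ and run $\lceil\epsilon n\rceil$ episodes with the same reference sample. Consider the fraction of surrogate returns that are at most $x$. By the urn bound and Azuma's inequality, it is within $C\epsilon$ of $F'(x)$. By Hoeffding's inequality conditional on the reference sample, it is within $\epsilon$ of $\tilde F(x)$. Each statement fails with probability at most $2e^{-\epsilon^3n/2}$. Integrating over $x$ and applying Markov's inequality shows that $\mathbb P(\|\tilde F-F'\|_1>C\epsilon)$ decays exponentially. ∎
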